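\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cost}{\mathcal{C}}

\begin{document}

\title{Sharp Moduli of Continuity for Brownian Motion with an Adapted Drift
and the Corresponding Integral Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The least possible modulus of continuity of a real continuous semimartingale
with quadratic variation $t$ is determined. It is asymptotic to
$\sqrt{h\ln(1/h)}$, which is L\'evy's modulus divided by $\sqrt2$. More
precisely, let $1\le q\le2$ and let $g(h)=\sqrt h\,\psi(h)$ be a continuous
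increasing modulus with $\psi\ge2$ non-increasing. An adapted drift of finite
variation ($q=1$), or with derivative in $L^q$ ($q>1$), can make Brownian
motion obey $g$ at all small scales if and only if
$\int_0\psi^{q+1}e^{-\psi^2/2}h^{-1-q/2}\,dh<\infty$. At $q=2$ this is the
Chung--Erd\H{o}s--Sirao integral, and at $q=0$ it becomes Kolmogorov's.
Non-asymptotic estimates for the size of the drift are given. For $q=1$ a
pathwise optimal drift is obtained by clipping the L\'evy--Ciesielski
truncations. Memory is shown to be necessary: no Markov continuous
semimartingale with quadratic variation $t$ can improve on the
Chung--Erd\H{o}s--Sirao test.
\end{abstract}

\section{Introduction}

We determine how far the modulus of continuity of a Brownian motion
$(W_t)_{0\le t\le1}$ can be lowered by a drift that reacts to the path. Write
$\omega_x(h)=\max_{|t-s|\le h}|x_t-x_s|$. L\'evy's theorem \cite{Levy} says that
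$\omega_W(h)\sim\sqrt{2h\ln(1/h)}$ almost surely as $h\to0$. Girsanov's theorem
carries this over to $W+A$ when $A$ is adapted and has a square integrable
derivative. A general continuous semimartingale with $\langle X\rangle_t=t$,
however, has the form $X_0+W+A$ with $A$ merely of finite variation. Such a
drift is differentiable almost everywhere, so it preserves the law of the
iterated logarithm at almost every time. It need not preserve L\'evy's
constant. We prove that every such process satisfies
\[
\liminf_{h\to0}\frac{\omega_X(h)}{\sqrt{h\ln(1/h)}}\ge1\quad\text{a.s.},
\]
and that for one of them the limit exists and equals $1$.

Section two recalls the L\'evy--Ciesielski truncations and fixes the class of
modulus functions. These are the continuous, strictly increasing functions
$g(h)=\sqrt h\,\psi(h)$ with $g(0+)=0$ for which $\psi\ge2$ is non-increasing.
All our results are expressed through the integrals
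\begin{equation}\label{J}
J_q(\delta)=\int_0^\delta\Big(\frac{g(h)}h\Big)^qK(dh),\qquad
K(dh)=\psi(h)e^{-\psi(h)^2/2}\,\frac{dh}h .
\end{equation}
Two of them are classical. By Kolmogorov's test \cite{IM}, $|W_h|\le g(h)$ for
all small $h$ with probability one or zero according as $J_0$ is finite or
infinite. By the test of Chung, Erd\H{o}s and Sirao \cite{CES}, the same holds
for $\omega_W(h)\le g(h)$ with $J_2$ in place of $J_0$.

In section three we show that each $J_q$ with $1\le q\le2$ is an exact test.
Define the cost $\cost_q(A)$ of a drift as its total variation if $q=1$, and as
$\int_0^1|A'_t|^q\,dt$ if $q>1$. Then $J_q$ is finite if and only if there is
an adapted $A$ of almost surely finite cost with
\[
\omega_{W+A}(h)\le g(h)\quad\text{for all small }h,\ \text{a.s.}
\]
For $1\le q<2$ the test follows from an estimate at fixed $\delta$:
\begin{equation}\label{twosided}
c\,J_q(\delta/12)\le
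\inf\big\{\E\,\cost_q(A):\ A\text{ adapted},\
\omega_{W+A}\le g\text{ on }(0,\delta]\text{ a.s.}\big\}\le C\,J_q(2\delta).
\end{equation}
The constants are absolute. When $q>1$, the upper bound requires $\psi(\delta)$
to exceed a threshold depending only on $q$. When $q=1$ and $J_1$ is finite, we
identify the best drift. It is adapted, and yet it has the least variation on
every interval $[0,t]$, path by path, even among drifts that see the future.

Section four shows that the gain requires memory. If a continuous
semimartingale with $\langle X\rangle_t=t$ is a Markov process, and $W$ is its
martingale part in its own filtration, then almost surely
\[
\omega_X(h)\ge\omega_W(h)-h^{0.502}\quad\text{for all small }h .
\]
No further assumption is made on the drift. Thus the test is $J_2$ for Markov
processes and $J_1$ for general ones. In section five we return to the local
modulus. If $J_0$ is finite, then $g$ can be made a global modulus by pausing
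the path, and $J_0$ bounds the expected time lost.

Our starting point is the paper of Dobric and Marano \cite{DM}, who treat the
local and global moduli by one non-asymptotic method based on the truncated
process; see also Pinsky \cite{Pinsky}. Their global estimate is of order
$\delta^\varepsilon(\ln\frac1\delta)^{3/2}$. For
$g(h)=\sqrt{2(1+\varepsilon)h\ln(1/h)}$ our $J_q(\delta)$ is of order
$\delta^{1+\varepsilon-q/2}(\ln\frac1\delta)^{(q+1)/2}$ whenever
$\varepsilon>q/2-1$. Their rate is the case $q=2$, and negative $\varepsilon$
becomes possible as soon as $q<2$. Upper bounds and limit theorems on L\'evy's
scale, for It\^o processes, for unbounded time intervals and for partial sums,
are found in \cite{FN,Chev,KM}. In the opposite direction, Ruscher \cite{Rus}
showed that a deterministic drift cannot decrease the dimension of the set of
fast times. To our knowledge, the least modulus under an adapted drift and the
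tests for $1\le q<2$ have not been determined before.

Several of our tools are borrowed. The optimal drift is an analogue, for a
modulus of continuity, of the play operator and truncated variation studied by
Ghomrasni and {\L}ochowski \cite{GL}, which concern a constant $g$. Their link
with Skorokhod reflection appears in \cite{GL,Milos}. Our optimality proof
follows the primal--dual pattern of greedy algorithms for polymatroids
\cite{FT}. Tangent lines and reflected sums come from sequential analysis
\cite{Page,RS}. Lemma \ref{mean} is a second moment argument in the tradition of
\cite{CES}, and the use of Girsanov's theorem in Theorem \ref{lower} is a
variant of the elementary half of the Bou\'e--Dupuis formula \cite{BD}.

\begin{remark}
The letters $c$ and $C$ denote positive constants which may change from line to
line. They are absolute unless we say otherwise. The letter $\sigma$ denotes a
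sign $\pm1$. For $I=(s,t]$ we write $|I|=t-s$ and $x(I)=x_t-x_s$, and
$\TV(x;t)$ is the total variation of $x$ on $[0,t]$.
\end{remark}

\begin{remark}
For $q=1$ we do not claim that the drift can be taken absolutely continuous. We
prove no test for $0<q<1$, and the result involving $J_0$ is a sufficient
condition only.
\end{remark}

\section{The L\'evy--Ciesielski Truncations and the Modulus Functions}

Let $w$ be continuous on $[0,1]$ with $w_0=0$. The $n$th partial sum $w^n$ of
its L\'evy--Ciesielski expansion is the polygon which agrees with $w$ on the
grid $t_k=k2^{-n-1}$, $0\le k\le2^{n+1}$. We need no other property of the
expansion.

Call $g:(0,\delta_0]\to(0,\infty)$, $\delta_0\le1$, \emph{admissible} if it is
continuous and strictly increasing, $g(0+)=0$, and $\psi(h)=g(h)/\sqrt h$ is
non-increasing and at least $2$. From now on $g$ is admissible and
$0<\delta\le\delta_0/2$. Whether $J_q(\delta)$ is finite does not depend on
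$\delta$, and if it is finite then $\psi(0+)=\infty$. We put
\[
G_\delta=\{x\in C[0,1]:\ |x(I)|\le g(|I|)\text{ whenever }0<|I|\le\delta\}.
\]
This is the closed convex set of paths with $\omega_x\le g$ on $(0,\delta]$.

A \emph{drift} is a continuous function or process $A$ with $A_0=0$. We set
$\cost_1(A)=\TV(A;1)$. For $q>1$ we set $\cost_q(A)=\int_0^1|A'_t|^q\,dt$ if $A$
is absolutely continuous, and $\cost_q(A)=\infty$ otherwise. \emph{Adapted}
refers to any filtration in which $W$ is a Brownian motion. The drifts we
construct are adapted to the completed filtration of $W$ itself.

\section{The Global Modulus for Truncated Brownian Motion and Brownian Motion
with a Drift}

We first correct the truncated process and pass to the limit, which settles the
upper bound for $q=1$. We then construct a drift for $1<q<2$ and prove the lower
bound. The integral tests are drawn in the last subsection.

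\subsection{Preliminaries}

The first two lemmas serve the upper bounds by replacing $g$ with a sequence of
straight lines. Put $h_0=\delta$ and, for $i\ge0$,
\begin{gather*}
\psi_i=\psi(h_i),\qquad h_{i+1}=h_i(1-1/\psi_i)^2,\qquad
\lambda_i=\psi_i/\sqrt{h_i},\\
u_i=(\psi_i^2-1)/2,\qquad a_i=u_i/\lambda_i,\qquad
\ell_i(h)=a_i+\lambda_ih/2 .
\end{gather*}
Then $h_i/4\le h_{i+1}<h_i$. Also $h_i\to0$, because $\psi$ is bounded on
compact subsets of $(0,\delta]$. Note that
$\frac38g(h_i)\le a_i\le\frac12g(h_i)$.

\begin{lemma}\label{lines}
\textup{(a)} $\ell_i\le g$ on $[h_{i+1},h_i]$.

\textup{(b)} For every $m$, the sum of $1/\psi_i$ over the $i$ with
$2^{m-1}<\lambda_i\le2^m$ is at most $2$.

\textup{(c)} For $0\le q\le2$,
$\ \sum_i\lambda_i^q/(e^{u_i}-1)\le2.2\max(1,2^{q-1})\,J_q(2\delta)$.
\end{lemma}

\begin{proof}
(a) With $y=\sqrt{h/h_i}\in[1-1/\psi_i,1]$, we have
\[
\lambda_ig(h)-\lambda_i^2h/2\ge\psi_i^2(y-y^2/2)
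=\tfrac12\psi_i^2\big(1-(1-y)^2\big)\ge u_i .
\]
(b) Since $\lambda_{i+1}/\lambda_i\ge e^{1/\psi_i}$, the sum is at most
$\ln2+\frac12$.

(c) The function $x^qe^{-x^2/2}$ decreases on $[2,\infty)$. For $i\ge1$ the
integrand of \eqref{J} on $[h_i,h_{i-1}]$ is therefore at least
$2^{-q}\lambda_i^qe^{-\psi_i^2/2}\psi_{i-1}/h$. As
$\ln(h_{i-1}/h_i)\ge2/\psi_{i-1}$, this interval contributes at least
$2^{1-q}\lambda_i^qe^{-\psi_i^2/2}$. On $[\delta,2\delta]$ the integrand is at
least $2\delta h^{-2}\lambda_0^qe^{-\psi_0^2/2}$, which contributes
$\lambda_0^qe^{-\psi_0^2/2}$. Finally $u_i\ge\frac32$ gives
$1/(e^{u_i}-1)\le2.2\,e^{-\psi_i^2/2}$.
\end{proof}

\begin{lemma}\label{reflect}
For each $i$ and $\sigma$ there is a continuous, non-decreasing, singular
process $T_i^\sigma$, adapted to $W$ and starting at $0$, such that
\[
\sigma W(I)\le\ell_i(|I|)+T_i^\sigma(I)\ \text{ for all }I,\qquad
\E\,T_i^\sigma(1)\le\frac{\lambda_i}{2(e^{u_i}-1)} .
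\]
\end{lemma}

\begin{proof}
Drop the index $i$. Let $Y_t=\sigma\lambda W_t-\lambda^2t/2+N^0_t-N^u_t$ be the
two-sided Skorokhod reflection in $[0,u]$ started at $0$ (see \cite{KLRS}). The
continuous non-decreasing processes $N^0$ and $N^u$ grow only on the Lebesgue
null sets $\{Y=0\}$ and $\{Y=u\}$. Put $T=N^u/\lambda$. The first inequality
follows from $Y(I)\le u$. It\^o's formula for $f(y)=e^y-1-y$ gives
$0\le\E f(Y_1)=\lambda^2/2-(e^u-1)\E N_1^u$, which is the second.
\end{proof}

The next two lemmas serve the lower bound. For $r>0$ put $H_r(x)=\min(x^2,rx)$
and
\[
D_r(y)=\sup\sum_I\min\big\{1,\ r\,(y(I)-g(|I|))_+\big\}.
\]
The supremum is over finite disjoint families of intervals in $(0,1]$ with
dyadic rational end points and lengths at most $\delta$.

\begin{lemma}\label{mean}
$\E D_r(W)\ge c\int_0^{\delta/12}H_r(g(h)/h)\,K(dh)$.
\end{lemma}

\begin{proof}
Let $k_0$ be the least integer with $3\cdot4^{-k_0}\le\delta$, so that
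$4^{-k_0}>\delta/12$. For $k\ge k_0$ put
\[
p_k=\psi(4^{-k}),\qquad w_k=\min(1,r2^{-k}/p_k),\qquad
\alpha_k=4^kw_kp_k^3e^{-p_k^2/2}.
\]
Both $H_r(x)/x^2$ and $x^3e^{-x^2/2}$ are non-increasing for $x\ge2$. Hence the
integral over $[4^{-k-1},4^{-k}]$ is at most $C\alpha_k$. It suffices to prove
that $\E D_r(W)\ge c\sum_{k=k_0}^N\alpha_k$ for every $N$.

We first discard the irregular scales. Let $S$ be the set of $k\in[k_0,N]$ such
that $\alpha_l\le(3/2)^{|l-k|}\alpha_k$ for all $l\in[k_0,N]$. For any $k$, a
maximizer of $l\mapsto(2/3)^{|l-k|}\alpha_l$ belongs to $S$, by the triangle
inequality. Therefore $\sum_{k=k_0}^N\alpha_k\le5\sum_{k\in S}\alpha_k$. Let
$j<k$ be in $S$, and put $m=k-j$ and $\Delta=p_k^2-p_j^2$. From
$2^{-m}p_j/p_k\le w_k/w_j\le1$ and $(p_k/p_j)^3\le e^{3\Delta/8}$ we get
$2^me^{-\Delta/2}\le\alpha_k/\alpha_j\le4^me^{-\Delta/8}$. This ratio also lies
between $(2/3)^m$ and $(3/2)^m$, so
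\begin{equation}\label{sep}
m/2\le p_k^2-p_j^2\le16m .
\end{equation}

For $k\in S$ let $n_k\in[p_k^2,2p_k^2)$ be a power of $2$. In each of the
$4^{k-1}$ dyadic blocks $(z,z+4^{1-k}]$ take the intervals
\[
I=\big(z+4^{-k}i_1/n_k,\ z+4^{-k}(2+i_2/n_k)\big],\qquad0\le i_1,i_2<n_k ,
\]
and say that they have level $k$. Their lengths lie in
$[4^{-k},3\cdot4^{-k}]$. Put $x_k=p_k+1/p_k$, $\xi_I=W(I)/\sqrt{|I|}$ and
$E_I=\{\xi_I\ge x_k\}$. On $E_I$, the term of $I$ in $D_r(W)$ is at least $w_k$.
The Gaussian tail estimate shows that the sum of $w_k\PP(E_I)$ over level $k$ is
at least $c\alpha_k$.

Write $I'\prec I$ if $I'\ne I$ meets $I$ and its level is at most that of $I$.
We claim that
\begin{equation}\label{pairs}
\sum_{I'\prec I}\PP(E_{I'}\mid E_I)\le C_0
\end{equation}
for an absolute $C_0\ge1$. Let $I$ have level $k$, let $\rho$ be the correlation
of $\xi_I$ and $\xi_{I'}$, and let $\bar\Phi$ be the standard normal tail. If
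$I'$ has level $k$, it lies in the same block and
$1-\rho\ge c(|i_1-i_1'|+|i_2-i_2'|)/n_k$. Considering $\xi_I+\xi_{I'}$, we find
\[
\PP(E_I\cap E_{I'})\le\bar\Phi\big(x_k\sqrt{2/(1+\rho)}\big)
\le\bar\Phi(x_k)e^{-x_k^2(1-\rho)/4}.
\]
These terms of \eqref{pairs} thus have a bounded sum.

At a level $j=k-m<k$ at most $4p_j^4$ intervals meet $I$, and
$\rho\le\sqrt3\,2^{-m}$. We use $\bar\Phi(x-a)\le\bar\Phi(x)e^{a(x+1)}$, valid
for $x\ge1$ and $a\ge0$. For $\theta\ge0$,
\[
\PP(E_I\cap E_{I'})\le e^{-\theta x_j+\theta^2/2}\,\bar\Phi(x_k-\theta\rho)
\le\bar\Phi(x_k)\,e^{-\theta(x_j-\rho(x_k+1))+\theta^2/2}.
\]
By \eqref{sep}, $x_k+1\le p_j+4\sqrt m+\frac32$, so
$x_j-\rho(x_k+1)\ge p_j/8-5$. Level $j$ therefore contributes at most
$4p_j^4\exp(-\frac12(p_j/8-5)_+^2)$. The numbers $p_j^2$, $j\in S$, are
$\frac12$-separated by \eqref{sep}, and \eqref{pairs} follows.

Now mark each interval independently with probability $\eta=1/(2C_0)$. Keep $I$
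if it is marked, $E_I$ occurs, and $E_{I'}$ fails for every marked $I'\prec I$.
The intervals kept are disjoint. By \eqref{pairs}, $I$ is kept with probability
at least $\eta\PP(E_I)/2$. Hence $\E D_r(W)\ge c\sum_{k\in S}\alpha_k$.
\end{proof}

\begin{lemma}\label{laplace}
$\E e^{-D_r(W)}\le\exp(-\E D_r(W)/32)$.
\end{lemma}

\begin{proof}
By monotone convergence we may restrict the end points to one fixed dyadic grid.
Let $D(s,t)$ be the supremum over families in $(s,t]$, and let
$f(t)=\E D(0,t)$. At most one member of a family straddles a given point, so
\[
D(s,t)+D(t,u)\le D(s,u)\le D(s,t)+D(t,u)+1 .
\]
At the mesh of the grid, $f\le1$. Let $b=2^{-i}\le1$ be the largest dyadic length
with $f(b)\le3$. If $i\ge1$, then $3<f(2b)\le2f(b)+1$, so $f(b)>1$ and
$f(1)\le2^i(f(b)+1)\le2^{i+1}f(b)$. The last bound on $f(1)$ also holds if $i=0$.

Put $D=D(0,b)$. For $x\ge0$ let $\tau$ be the first grid time with
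$D(0,\tau)>x$. On $\{\tau\le b\}=\{D>x\}$ we have $D\le x+1+D(\tau,b)$. The
Markov property gives $\E(D-x)_+\le4\PP(D>x)$, and integration in $x$ gives
$\E D^2\le8f(b)$. Hence
\[
\E e^{-D}\le\E e^{-D/8}\le1-f(b)/8+8f(b)/128\le e^{-f(b)/16}.
\]
Multiply over the $2^i$ independent blocks of length $b$.
\end{proof}

\subsection{The cost of a global modulus}

Let $w$ be continuous with $w_0=0$, and let $2^{-n-1}\le\delta$. We clip $w^n$
one vertex at a time. Put $x_0=0$, and let $x_k$ be the point nearest to
$x_{k-1}+w_{t_k}-w_{t_{k-1}}$ in the set
\[
\{z:\ |z-x_j|\le g(t_k-t_j)\text{ for all }j<k\text{ with }t_k-t_j\le\delta\}.
\]
This is a closed interval, and it contains $x_{k-1}$ because $g$ increases. Let
$x^n$ be the polygon through the points $(t_k,x_k)$, and put $A^n=x^n-w^n$. The
first theorem computes the variation of $A^n$ exactly.

\begin{theorem}\label{truncated}
For each grid time $t$ there is a finite family of grid intervals
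$I\subset(0,t]$ of length at most $\delta$, with signs $\sigma_I$ and weights
$c_I\in\{1,2\}$, such that
\begin{equation}\label{dual}
\TV(A^n;t)=\sum_Ic_I\big(\sigma_Iw(I)-g(|I|)\big).
\end{equation}
Two members of the same sign are either disjoint or have lengths differing by a
factor greater than $4$. Moreover $\TV(A^n;t)\le\TV(B;t)$ for every $B$ with
$w+B\in G_\delta$.
\end{theorem}

\begin{proof}
Say that $t_k$ is a \emph{push of sign} $\sigma$ if
$\sigma(A^n_{t_{k-1}}-A^n_{t_k})>0$. For each push there is an interval
$(t_j,t_k]$ of length at most $\delta$ with $\sigma(x_k-x_j)=g(t_k-t_j)$. Choose
one, give it the sign $\sigma$, and call it the interval of the push.

Let $I=(t_j,t_k]$ be such an interval. Let $t_{k'}\in I$ be a push of the
opposite sign, with interval $I'=(t_{j'},t_{k'}]$. Then $j<k'<k$ and, with
$g(0)=0$,
\[
g(|I|)+g(|I'|)=\sigma(x_k-x_{k'})+\sigma(x_{j'}-x_j)
\le g(t_k-t_{k'})+g(|t_{j'}-t_j|).
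\]
Since $g(t_k-t_{k'})<g(|I|)$, we get $|t_{j'}-t_j|>|I'|$. This is impossible if
$j'\le j$. Therefore
\begin{equation}\label{nest}
I'\subset I\quad\text{and}\quad|I'|<|I|/2 .
\end{equation}

We build a forest of intervals. Take the interval of the last push in $(0,t]$,
then that of the last push at or before its left end point, and so on. These
are the roots. The children of a member $I$ are chosen by the same backward
scan, using only the pushes in $I$ of sign $-\sigma_I$. By \eqref{nest} they are
disjoint subintervals of $I$, and the construction stops. Nested members of
equal sign are at least two generations apart, which gives the assertion on
lengths.

Give the roots weight $1$ and all other members weight $2$, and put
$f=\sum_Ic_I\sigma_I\mathbf 1_I$. At each point, $f$ equals the sign of the
smallest member containing that point, or $0$ if there is none. Every push lies
in a root. The smallest member containing it has its sign, since otherwise the
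push would lie in a child of that member. Hence
\[
\TV(A^n;t)=-\int f\,dA^n=\sum_Ic_I\sigma_I\big(w(I)-x^n(I)\big),
\]
which is \eqref{dual}. If $w+B\in G_\delta$, then
$\sigma_Iw(I)-g(|I|)\le-\sigma_IB(I)$. The right side of \eqref{dual} is then at
most $-\int f\,dB\le\TV(B;t)$.
\end{proof}

\begin{theorem}\label{optimal}
Suppose that $\sup_n\TV(A^n;1)<\infty$. Then $A^n$ converges uniformly to a drift
$A$ with $w+A\in G_\delta$. Among the drifts with this property, $A$ is the only
one that minimizes $\TV(\,\cdot\,;t)$ for all $t$ simultaneously.

If $J_1(\delta)<\infty$, the hypothesis holds almost surely for $w=W$. The drift
$A$ is then adapted, and
\[
\E\,\cost_1(A)\le4.4\,J_1(2\delta).
\]
\end{theorem}

\begin{proof}
For $h\le\delta$ we have $\omega_{x^n}(h)\le g(h)+2g(2^{-n-1})$. So $(x^n)$ is
relatively compact in $C[0,1]$, and its limit points lie in $G_\delta$. Let $w+A$
be one of them. By Theorem \ref{truncated} and lower semicontinuity, $A$ has
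finite variation and minimizes $\TV(\,\cdot\,;t)$ for dyadic $t$. By continuity
it does so for all $t$.

Let $\tilde A$ be another simultaneous minimizer, and let $V$ be their common
variation function. Then $dA=\xi\,dV$ and $d\tilde A=\tilde\xi\,dV$ with
$|\xi|=|\tilde\xi|=1$. Since $G_\delta$ is convex,
$\int\frac12|\xi+\tilde\xi|\,dV\ge V(1)$. Thus $\xi=\tilde\xi$ $dV$-almost
everywhere and $A=\tilde A$. In particular the whole sequence converges. For
dyadic $t$ and large $n$, $A^n_t$ depends only on $w$ up to time $t$, and this
gives adaptedness.

Finally take $w=W$ and $t=1$ in \eqref{dual}. The members with sign $\sigma$ and
length in $(h_{i+1},h_i]$ are disjoint, because $h_i\le4h_{i+1}$. Lemmas
\ref{lines}(a) and \ref{reflect} give
$\TV(A^n;1)\le2\sum_{i,\sigma}T_i^\sigma(1)$ for all $n$. By Lemma
\ref{lines}(c), the right side has mean at most $4.4\,J_1(2\delta)$.
\end{proof}

For $q>1$ the drift has to act before the path reaches the boundary of
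$G_\delta$. The difficulty is that pushing against a fast rise at one scale
favours a fast fall at the other scales.

\begin{theorem}\label{Lq}
For each $q\in(1,2)$ there is a number $\psi_*(q)$ with the following property.
If $\psi(\delta)\ge\psi_*(q)$ and $J_q(\delta)<\infty$, there is an adapted drift
$A$ with $W+A\in G_\delta$ almost surely and
\[
\E\,\cost_q(A)\le C\,J_q(2\delta).
\]
\end{theorem}

\begin{proof}
We take $\psi_*\ge3$, so that $u_i\ge4$. Until the last step we use only the
lines with $i\le n$.

\emph{Step 1: the drift.} For a continuous path $X$ put
\[
d_i^\sigma(t)=\min_{s\le t}\big[\ell_i(t-s)-\sigma(X_t-X_s)\big],\qquad
R_i^\sigma=u_i-\lambda_id_i^\sigma\ge0 .
\]
Thus $R_i^\sigma$ is $\sigma\lambda_iX_t-\lambda_i^2t/2$ reflected at $0$. For
integers $m$ let
\[
O_m=\{i\le n:2^{m-1}<\lambda_i\le2^m\},\qquad
\Delta_m^\sigma=\min\{d_i^\sigma:i\le n,\ \lambda_i\le2^m\},
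\]
with $\min\emptyset=\infty$. The function $d_i^\sigma+\sigma X$ has finite
variation, and it increases while $d_i^\sigma<a_i$. Also $a_i\ge4\cdot2^{-m}$ if
$\lambda_i\le2^m$. Consequently
\begin{equation}\label{mono}
\Delta_m^\sigma+\sigma X\text{ has finite variation and increases while }
2^m\Delta_m^\sigma<4 .
\end{equation}
Put $\chi_m^\sigma=\min\{1,(3-2^{m+1}\Delta_m^\sigma)_+\}$ and consider
\[
dX=dW+b\,dt,\qquad X_0=0,\qquad b=-60\sum_{m,\sigma}\sigma2^m\chi_m^\sigma .
\]
Let $\tau_\varepsilon$ be the first time that some $d_i^\sigma$ falls to a small
level $\varepsilon$. Before $\tau_\varepsilon$ only a fixed finite set of terms
of $b$ can be non-zero, and each is a bounded Lipschitz functional of the past.
So there is a unique strong solution up to every $\tau_\varepsilon$.

\emph{Step 2: opposite barriers are not close at the same time.} As long as all
the distances have stayed positive,
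\begin{equation}\label{excl}
d_i^\sigma(t)+d_j^{-\sigma}(t)\ge\min(a_i,a_j).
\end{equation}
Indeed, if the two minima are attained at $s$ and $s'$, the left side equals
$\ell_i(t-s)+\ell_j(t-s')+\sigma(X_s-X_{s'})$. If $s\le s'$, then
$|X_s-X_{s'}|\le\ell_i(s'-s)\le\ell_i(t-s)$, so the sum is at least $a_j$. The
other case is symmetric.

It follows that the solution exists on all of $[0,1]$. To see this, put
$d^\sigma=\min_id_i^\sigma$. When $d^\sigma$ is below a small $x_0=x_0(n)$,
\eqref{excl} bounds the terms of $b$ with sign $-\sigma$. Hence
$-\sigma b\ge30/d^\sigma-C_n$, with $C_n$ independent of $\varepsilon$. Let
$\Theta\ge0$ be a non-increasing $C^2$ function which equals $\ln(1/x)$ near $0$
and vanishes on $[x_0,\infty)$. By \eqref{mono} and It\^o's formula,
$\Theta(d^\sigma)$ has drift at most
$\Theta'(d^\sigma)(30/d^\sigma-C_n)+\frac12\Theta''(d^\sigma)$, which is bounded
above. Therefore $\PP(\tau_\varepsilon\le1)=O(1/\ln(1/\varepsilon))$.

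\emph{Step 3: a Lyapunov function.} With $f(y)=e^y-1-y$, put
\begin{gather*}
Z_m^\sigma=\sum_{i\in O_m}e^{-u_i}f(R_i^\sigma),\qquad
Y_m^\sigma=\sum_{i\in O_m}\frac{\lambda_i}{2^m}e^{-u_i}(e^{R_i^\sigma}-1),\qquad
y_m^\sigma=\frac{Y_m^\sigma}{1+Z_m^\sigma},\\
\zeta_m^\sigma=(1-2^m\Delta_m^\sigma)_+^3,\qquad
z_m^\sigma=3(1-2^m\Delta_m^\sigma)_+^2,\qquad
F_m^\sigma=y_m^\sigma+z_m^\sigma .
\end{gather*}
We have $f(y)\le e^y-1\le2f(y)+1$ for $y\ge0$, and
$\sum_{i\in O_m}e^{-u_i}\le1$ by Lemma \ref{lines}(b). Thus
$Z_m^\sigma/2\le Y_m^\sigma\le2Z_m^\sigma+1$ and $y_m^\sigma\le2$. Also
$z_m^\sigma\le3\chi_m^\sigma$, so $F_m^\sigma\le5$.

Since $f'(0)=0$ and $f''-f'=1$, It\^o's formula and \eqref{mono} give
\begin{align*}
d\ln(1+Z_m^\sigma)&\le\sigma2^my_m^\sigma\,dX
+\tfrac12\Big(\sum_{i\in O_m}\lambda_i^2e^{-u_i}-4^m(y_m^\sigma)^2\Big)dt,\\
d\zeta_m^\sigma&\le\sigma2^mz_m^\sigma\,dX+3\cdot4^m\chi_m^\sigma\,dt .
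\end{align*}
Define
\[
U=\sum_{m,\sigma}2^{m(q-2)}\big(\ln(1+Z_m^\sigma)+\zeta_m^\sigma\big),\quad
S=\sum_{m,\sigma}2^{mq}\chi_m^\sigma,\quad
T=\sum_{m,\sigma}2^{mq}(y_m^\sigma)^2 .
\]
Then $U\ge0$, $U_0=0$, and the drift of $U$ is at most
\begin{equation}\label{driftU}
\sum_i\lambda_i^qe^{-u_i}+3S-\tfrac12T-60P_++60P_-,\qquad
P_\pm=\sum_{l,m,\sigma}2^{l(q-1)+m}F_l^{\pm\sigma}\chi_m^\sigma .
\end{equation}

Suppose that $\chi_m^\sigma>0$, so that $2^m\Delta_m^\sigma<\frac32$. If the
minimum defining $\Delta_m^\sigma$ is attained in $O_m$, then
$Y_m^\sigma\ge\frac12(e^{-3/2}-e^{-4})\ge\frac1{10}$, and so
$y_m^\sigma\ge Y_m^\sigma/(1+2Y_m^\sigma)\ge\frac1{12}$. Otherwise
$2^{m-1}\Delta_{m-1}^\sigma<\frac34$, and so $z_{m-1}^\sigma\ge\frac3{16}$. In
both cases $\sum_l2^{l(q-1)}F_l^\sigma\ge2^{m(q-1)}/12$. Hence $60P_+\ge5S$.

\emph{Step 4: the opposing terms.} We show that $60P_-\le(S+T)/2$. Let $M$ be a
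positive integer. The terms of $P_-$ with $l<m-M$ add up to at most
$5S\sum_{j>M}2^{-j(q-1)}$. For $l>m+M$ we use $z_l^{-\sigma}\le3\chi_l^{-\sigma}$
and
\[
2^{l(q-1)+m}y_l^{-\sigma}\chi_m^\sigma\le\tfrac12\,2^{-(l-m)(1-q/2)}
\big(2^{lq}(y_l^{-\sigma})^2+2^{mq}\chi_m^\sigma\big).
\]
These terms add up to at most
$3\cdot2^{-M}S+\frac12(S+T)\sum_{j>M}2^{-j(1-q/2)}$. Since $1<q<2$, we can fix
$M=M(q)$ so that all terms with $|l-m|>M$ contribute at most $(S+T)/240$.

Now let $|l-m|\le M$ and $\chi_m^\sigma>0$. Choose $i$ with $\lambda_i\le2^m$ and
$d_i^\sigma<2^{1-m}$. By \eqref{excl},
\[
d_j^{-\sigma}\ge\min(a_i,a_j)-2^{1-m}\quad\text{for all }j\le n .
\]
If $\lambda_j\le2^l$, then $\min(a_i,a_j)\ge u_02^{-m-M}$. For large $\psi_*$ it
follows that $2^l\Delta_l^{-\sigma}\ge1$, that is, $z_l^{-\sigma}=0$.

For $j\in O_l$ we also have $\lambda_j\min(a_i,a_j)\ge2^{-M-1}u_j$. If $i\ge j$,
this holds because $u_i\ge u_j$ and $\lambda_j/\lambda_i\ge2^{-M-1}$. If $i<j$,
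it holds because $a_i\ge\frac34a_j$. Lemma \ref{lines}(b) now gives
\[
y_l^{-\sigma}\le\sum_{j\in O_l}e^{-\lambda_jd_j^{-\sigma}}
\le2\sup_{x\ge\psi_*}x\exp\big(2^{M+1}-2^{-M-2}(x^2-1)\big),
\]
which tends to $0$ as $\psi_*\to\infty$. For large $\psi_*(q)$, the terms with
$|l-m|\le M$ therefore contribute at most $S/240$.

\emph{Step 5: conclusion.} The drift in \eqref{driftU} is at most
$\sum_i\lambda_i^qe^{-u_i}-S$. Stopping at $\tau_\varepsilon$ and letting
$\varepsilon\to0$, we get $\E\int_0^1S\,dt\le4.4\,J_q(2\delta)$ from Lemma
\ref{lines}(c). Put $B=\sum_{m,\sigma}2^m\chi_m^\sigma$. The terms with
$2^m\le B/8$ add up to at most $B/2$, so $S\ge(B/8)^{q-1}B/2\ge B^q/16$. As
$|b|\le60B$, we obtain $\E\int_0^1|b|^q\,dt\le CJ_q(2\delta)$.

For each $n$ we thus have a progressively measurable $b^n$ satisfying this bound,
for which $X=W+\int b^n\,dt$ satisfies $|X(I)|\le\ell_i(|I|)$ for all $I$ and all
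$i\le n$. The space $L^q(\PP\otimes dt)$ is reflexive. By Mazur's lemma, suitable
convex combinations of $b^n,b^{n+1},\dots$ converge in norm to a progressively
measurable $b$. Along a subsequence their integrals converge uniformly, almost
surely. The constraints are convex and closed, so $W+\int b\,dt$ satisfies them
for every $i$. By Lemma \ref{lines}(a), it belongs to $G_\delta$.
\end{proof}

The lower bound controls the distribution of the cost. It does not require the
drift to succeed with probability one.

\begin{theorem}\label{lower}
Let $1\le q\le2$ and let $A$ be an adapted drift. Then
\[
\E\big[e^{-\cost_q(A)/2};\ W+A\in G_\delta\big]\le\exp\big(-c\,J_q(\delta/12)\big).
\]
For $q=1$ the drift need not be adapted.
\end{theorem}

\begin{proof}
Let $E=\{W+A\in G_\delta,\ \cost_q(A)<\infty\}$, and note that $g(h)/h\ge1$. If
$q=1$, then $D_1(W)\le\cost_1(A)$ on $E$. Since
$\E e^{-D_1(W)/2}\le(\E e^{-D_1(W)})^{1/2}$, Lemmas \ref{mean} and \ref{laplace}
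give the result.

Let $q>1$, and let $b$ be a progressively measurable process which equals $A'$
almost everywhere whenever $A$ is absolutely continuous. Fix $r>0$ and put
$\beta=b\mathbf 1_{\{|b|\le r\}}$ and $Y=W+\int\beta\,dt$. On $E$ we have
$D_r(Y)\le r\int_0^1|b-\beta|\,dt$, and hence
\[
D_r(Y)+\int_0^1\beta^2\,dt\le\int_0^1H_r(|b|)\,dt .
\]
Put $\mathcal E_\pm=\exp(\pm\int_0^1\beta\,dW-\frac12\int_0^1\beta^2\,dt)$. As
$\beta$ is bounded, $\E\,\mathcal E_+=1$, and Girsanov's theorem gives
$\E[\mathcal E_-e^{-D_r(Y)}]=\E e^{-D_r(W)}$. The Cauchy--Schwarz inequality and
the two lemmas yield
\begin{equation}\label{huber}
\begin{split}
\E\Big[\exp\Big(-\frac12\int_0^1H_r(|b|)\,dt\Big);E\Big]
&\le\E\big[(\mathcal E_+\mathcal E_-e^{-D_r(Y)})^{1/2}\big]\\
&\le\exp\Big(-c\int_0^{\delta/12}H_r(g(h)/h)\,K(dh)\Big).
\end{split}
\end{equation}
For $q=2$, use $H_r(x)\le x^2$ and let $r\to\infty$. For $1<q<2$, let $\pi$ be
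the probability measure with an atom of mass $2-q$ at $1$ and density
$(q-1)(2-q)r^{q-3}$ on $(1,\infty)$. Direct integration gives
$\int H_r(x)\,\pi(dr)=\min(x^2,x^q)$. Now take the geometric mean of
\eqref{huber} with respect to $\pi$ and apply H\"older's inequality.
\end{proof}

Jensen's inequality turns Theorem \ref{lower} into the left side of
\eqref{twosided}. Theorems \ref{optimal} and \ref{Lq} give the right side.

\subsection{Consequences}

\begin{theorem}\label{test}
Let $g$ be admissible and $1\le q\le2$. If
\[
\int_{0}\psi(h)^{q+1}e^{-\psi(h)^2/2}\,\frac{dh}{h^{1+q/2}}<\infty,
\]
there is an adapted drift $A$ such that, almost surely, $\cost_q(A)<\infty$ and
$\omega_{W+A}(h)\le g(h)$ for all small $h$. If the integral diverges, then for
every adapted drift with $\cost_q(A)<\infty$ almost surely, we have almost surely
$\omega_{W+A}(h)>g(h)$ for arbitrarily small $h$.
\end{theorem}

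\begin{proof}
In the convergent case, use Theorem \ref{optimal} for $q=1$, Theorem \ref{Lq}
with a small $\delta$ for $1<q<2$, and \cite{CES} with $A=0$ for $q=2$. In the
divergent case, Theorem \ref{lower} gives $\PP(W+A\in G_\delta)=0$ for every
$\delta$.
\end{proof}

For example, $g(h)^2=h\,(q\ln\frac1h+\theta\ln\ln\frac1h)$ can be enforced at
finite cost exactly when $\theta>q+3$.

\begin{corollary}\label{constant}
Let $1\le q\le2$. Almost surely, every drift $A$ with $\cost_q(A)<\infty$
satisfies
\[
\liminf_{h\to0}\frac{\omega_{W+A}(h)}{\sqrt{2h\ln(1/h)}}\ge\sqrt{q/2}.
\]
There is an adapted drift of almost surely finite cost for which the limit exists
and equals $\sqrt{q/2}$ almost surely.
\end{corollary}

\begin{proof}
Fix $0<q'<q$ and divide $(0,1]$ into $n$ equal intervals. The number of them with
$W(I)\ge\sqrt{q'\ln n/n}$ is binomial with mean $n^{1-q'/2+o(1)}$. By Chernoff's
bound and the Borel--Cantelli lemma, it exceeds half its mean for all large $n$.
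By H\"older's inequality, $|A(I)|>n^{-1/2}$ holds for at most
$\cost_q(A)n^{1-q/2}$ of the intervals. So
$\omega_{W+A}(1/n)\ge(\sqrt{q'\ln n}-1)/\sqrt n$ for large $n$. Since
$\omega_{W+A}$ is monotone, the inequality follows on letting $q'\uparrow q$. For
equality, take $\theta=6$ in the example above.
\end{proof}

\begin{corollary}
Let $X$ be a continuous semimartingale on $[0,1]$ with
$\langle X\rangle_t=\int_0^tv_s^2\,ds$, where $v$ is continuous. Then almost surely
\[
\liminf_{h\to0}\frac{\omega_X(h)}{\sqrt{h\ln(1/h)}}\ge\max_{0\le t\le1}|v_t| .
\]
\end{corollary}

\begin{proof}
Enlarging the space if necessary, write the martingale part of $X$ as
$B_{\langle X\rangle}$ for a Brownian motion $B$. The lower bound of Corollary
\ref{constant} with $q=1$ holds for $B$ on all rational intervals simultaneously.
Take a time interval on which $|v|\ge a>0$. On it, $X$ read in the clock of $B$
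is $B$ plus a function of finite variation. An interval of length $a^2h$ in that
clock has length at most $h$ in the original one. The lower limit is thus at
least $a$.
\end{proof}

\section{The Global Modulus for Markov Semimartingales}

In this section $X$ is a real continuous semimartingale on $[0,1]$ with
$\langle X\rangle_t=t$ which has the Markov property. It need not be time
homogeneous or strongly Markov, and its drift may be singular. Let $\F_t$ be the
completed $\sigma$-field generated by $(X_u)_{u\le t}$, and let $X=X_0+W+A$ be the
decomposition in $(\F_{t+})$. By continuity, $W$ and $A$ are adapted to $(\F_t)$.
We write $V(s,t)$ for the variation of $A$ on $[s,t]$.

We shall show that $A$ is negligible on almost all the intervals where $W$ is
fast.

\subsection{Preliminaries}

The first lemma is a standard consequence of the Markov property.

\begin{lemma}\label{additive}
For $s\le t$, the variables $W_t-W_s$ and $V(s,t)$ are measurable with respect to
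the completed $\sigma$-field generated by $(X_u)_{u\ge s}$.
\end{lemma}

\begin{proof}
Let $\mathcal G_t$ be the completed $\sigma$-field generated by
$(X_u)_{s\le u\le t}$. For bounded $\mathcal G_1$-measurable $\xi$, the Markov
property gives $\E[\xi\mid\F_t]=\E[\xi\mid\mathcal G_t]$, and this passes to right
limits. So $(\mathcal G_{t+})$-local martingales are $(\F_{t+})$-local
martingales. A semimartingale remains one in any smaller filtration to which it
is adapted \cite{Str}. The decomposition of $X$ on $[s,1]$ in $(\mathcal G_{t+})$
is therefore also its decomposition in $(\F_{t+})$, which is unique.
\end{proof}

For small $h$, consider the pairs $0\le s<t\le1$ with $h\le t-s\le4h$. Call such a
pair \emph{spoiled} if
\[
|W_t-W_s|\ge\sqrt{1.99\,(t-s)\ln(1/h)}\quad\text{and}\quad V(s,t)>48h^{3/4}.
\]
Let $\mathcal A_h$ be the area of the set of spoiled pairs.

\begin{lemma}\label{spoiled}
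For every $N$ there is $C=C(N)$ such that, for all small $h$,
\[
\E[\mathcal A_h;\ V(0,1)\le N]\le C\,h^{1.995+1/48}.
\]
\end{lemma}

\begin{proof}
Constants may depend on $N$. The norm of a signed measure is the supremum of its
integrals against Borel functions bounded by $1$.

\emph{Step 1: most transitions are nearly Gaussian.} Let $\rho$ be the time at
which $V(0,\cdot)$ reaches $N+1$. Define a finite measure by
$\mu(B)=\E\int_B\mathbf 1_{\{u\le\rho\}}|dA_u|$. With
$\Omega_r=\{V(0,r)\le N\}$, we have $\PP(\Omega_r,\rho<b)\le\mu([r,b])$ for
$b\ge r$. Call $b$ \emph{good} if $\mu([a,b])\le h^{-1/8}(b-a)$ for all $a<b$. By
the Hardy--Littlewood maximal inequality, the other times have Lebesgue measure
at most $Ch^{1/8}$.

Let $r\le a<b$ with $b$ good, and let $f$ be Borel on $\mathbb R^2$ with
$|f|\le1$. We claim that
\begin{equation}\label{duhamel}
\big|\E[f(X_a,X_b)-f(X_a,X_a+W_b-W_a);\ \Omega_r]\big|\le4h^{-1/8}\sqrt{b-r}.
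\end{equation}
It suffices to treat smooth $f$. Stopping the drift at $\rho$ changes the left
side by at most $2\mu([r,b])\le2h^{-1/8}\sqrt{b-r}$. The heat semigroup at time
$b-u$, applied to $f(X_a,\cdot)$, has derivative at most $(b-u)^{-1/2}$ in
absolute value. By It\^o's formula, the remaining difference is at most
$\int_a^b(b-u)^{-1/2}\mu(du)\le2h^{-1/8}\sqrt{b-a}$. This proves \eqref{duhamel}.

Put $H=8h\ln(1/h)$. For a pair $(s,t)$, let $\tau=(t-s)/48$ and $s_j=s+j\tau$.
Call the pair \emph{regular} if $s\ge H$ and $s_0,\dots,s_{48}$ are all good. The
other pairs have area at most $Ch^{9/8}$, and each is spoiled with probability at
most $2h^{0.995}$. They contribute less than the stated bound. We now fix a
regular pair and put $r=s-H$. For $b=s_j$, the right side of \eqref{duhamel} is
at most $h^{1/4}$.

\emph{Step 2: one fast step.} Let $v$, of either sign, satisfy
$v^2(t-s)=1.99\ln(1/h)$. For $I_j=(s_j,s_{j+1}]$ put
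\[
M_j=e^{vW(I_j)-v^2\tau/2},\qquad E_j=\{V(s_j,s_{j+1})\le h^{3/4}\}.
\]
By Lemma \ref{additive} and the Markov property, there is a Borel sub-probability
kernel $Q_j$ such that, for bounded Borel $\phi$,
\[
\E[M_j\mathbf 1_{E_j}\phi(X_{s_{j+1}})\mid\F_{s_j}]=Q_j\phi(X_{s_j}).
\]
Let $\Gamma(x,\cdot)$ be the normal law $\mathcal N(x+v\tau,\tau)$, and put
$e_j(x)=\|Q_j(x,\cdot)-\Gamma(x,\cdot)\|\le2$. We claim that
\begin{equation}\label{onestep}
\E[e_j(X_{s_j});\ \Omega_r]\le Ch^{1/24}.
\end{equation}
The left side is the supremum, over Borel $f$ with $|f|\le1$, of
\[
\E\big[M_j\mathbf 1_{E_j}f(X_{s_j},X_{s_{j+1}})-M_jf(X_{s_j},X_{s_j}+W(I_j));\ \Omega_r\big].
\]
Put $\kappa(z)=\min(e^{vz-v^2\tau/2},h^{-1/12})$. Since
$\E M_j^2=e^{v^2\tau}\le h^{-1/24}$, replacing $M_j$ by $\kappa(W(I_j))$ in both
terms costs at most $2h^{1/24}$. Next, $\kappa$ has Lipschitz constant
$|v|h^{-1/12}$. For small $h$ we have $|v|h^{3/4}\le h^{1/8}$ and
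\[
\PP(\Omega_r\setminus E_j)\le h^{-3/4}\mu(I_j)+\mu([r,s_{j+1}])\le h^{1/8}.
\]
So replacing $\mathbf 1_{E_j}\kappa(W(I_j))$ by $\kappa(X(I_j))$ in the first term
costs at most $2h^{1/24}$. What is left is at most $h^{-1/12}h^{1/4}$, by
\eqref{duhamel} applied to $h^{1/12}\kappa(y-x)f(x,y)$. This proves
\eqref{onestep}.

\emph{Step 3: joining the steps.} Let $\gamma_j$ be the convolution of
$\PP(X_r\in\cdot\,,\Omega_r)$ with $\mathcal N(0,s_j-r)$, and let $\tilde\gamma_j$
be its translate by $jv\tau$. By \eqref{duhamel}, $\gamma_j$ is within $h^{1/4}$
of $\PP(X_{s_j}\in\cdot\,,\Omega_r)$. Hence $\int e_j^2\,d\gamma_j\le Ch^{1/24}$.
Since $(jv\tau)^2\le H\le s_j-r$, the density of $\mathcal N(jv\tau,s_j-r)$ with
respect to $\mathcal N(0,s_j-r)$ has second moment at most $e$. The
Cauchy--Schwarz inequality gives $\int e_j\,d\tilde\gamma_j\le Ch^{1/48}$.

Let $\nu_0=\PP(X_s\in\cdot\,,\Omega_r)$ and $\nu_{j+1}=\nu_jQ_j$. As
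$\tilde\gamma_j\Gamma=\tilde\gamma_{j+1}$,
\[
\|\nu_{j+1}-\tilde\gamma_{j+1}\|\le\|\nu_j-\tilde\gamma_j\|+\int e_j\,d\tilde\gamma_j .
\]
Thus $\nu_{48}$ has mass at least $\PP(\Omega_r)-Ch^{1/48}$. This mass equals
$\E[\prod_jM_j\mathbf 1_{E_j};\Omega_r]$, while
$\E[\prod_jM_j;\Omega_r]=\PP(\Omega_r)$. Therefore
\[
\E\big[e^{v(W_t-W_s)-v^2(t-s)/2};\ \Omega_r,\ V(s,t)>48h^{3/4}\big]\le Ch^{1/48}.
\]
If the pair is spoiled, the exponential is at least $h^{-0.995}$ for one of the two
signs of $v$. So a regular pair is spoiled on $\Omega_1\subset\Omega_r$ with
probability at most $Ch^{0.995+1/48}$. It remains to integrate over the pairs,
whose area is at most $3h$.
\end{proof}

\subsection{Comparison with the driving Brownian motion}

\begin{theorem}\label{markov}
Let $X=X_0+W+A$ be a Markov semimartingale as above. Almost surely,
\[
\omega_X(\delta)\ge\omega_W(\delta)-\delta^{0.502}\quad\text{for all small }\delta .
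\]
If $g$ is admissible and $J_2=\infty$, then almost surely
$\omega_X(\delta)>g(\delta)$ for arbitrarily small $\delta$.
\end{theorem}

\begin{proof}
We have $1.995+\frac1{48}>2.01$. Apply Lemma \ref{spoiled} for each integer $N$,
together with Markov's inequality and the Borel--Cantelli lemma. Almost surely,
$\mathcal A_h<h^{2.01}$ for all small $h=2^{-k}$.

Given a small $\delta$, choose such an $h$ with $2h<\delta\le4h$. Let $[s^*,t^*]$
be an interval on which $\omega_W(\delta)$ is attained. By L\'evy's theorem its
length exceeds $3\delta/4$. Put $\eta=h^{1.005}$. Every pair in the square
$[s^*,s^*+\eta]\times[t^*-\eta,t^*]$ satisfies $h\le t-s\le\delta$ and, again by
L\'evy's theorem,
\[
|W_t-W_s|\ge\omega_W(\delta)-2\omega_W(\eta)\ge\sqrt{1.99\,\delta\ln(1/h)} .
\]
The square has area $h^{2.01}$, so one of its pairs is not spoiled. Hence
\[
\omega_X(\delta)\ge\omega_W(\delta)-2\omega_W(\eta)-48h^{3/4}
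\ge\omega_W(\delta)-\delta^{0.502}.
\]

For the second assertion put $\tilde g(h)=g(h)+\sqrt h/\psi(h)$. This function is
admissible, and its integral $J_2$ also diverges. Suppose that $\omega_X\le g$
near $0$, and let $\delta$ be small. If $\psi(\delta)\le\delta^{-0.002}$, the first
assertion gives $\omega_W(\delta)\le\tilde g(\delta)$. Otherwise L\'evy's theorem
gives the same. By \cite{CES}, this has probability zero.
\end{proof}

Brownian motion is itself Markov, so $J_2<\infty$ is the exact criterion within
this class. In particular, when $J_2=\infty$ the processes $W+A$ of Theorems
\ref{optimal} and \ref{Lq} are not Markov.

\section{The Local Modulus as a Global Modulus}

The processes of Lemma \ref{reflect} can also be used to delay the path. Each unit
of $T_i^\sigma$ is then paid for with $2/\lambda_i$ units of time, which turns
$J_1$ into $J_0$. That a reparametrization can bring the global modulus down to the
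order of the local one already follows from Taylor's theorem on Brownian variation
\cite{Tay}. The next theorem does this by stopping times, for a prescribed $g$, and
bounds the delay.

\begin{theorem}
If $g$ is admissible and $J_0(\delta)<\infty$, there is a continuous martingale $M$
on $[0,1]$ such that $M\in G_\delta$ almost surely, $t-\langle M\rangle_t$ is
non-decreasing, and
\[
\E\big[1-\langle M\rangle_1\big]\le4.4\,J_0(2\delta).
\]
\end{theorem}

\begin{proof}
Put $\rho(u)=u+\sum_{i,\sigma}2T_i^\sigma(u)/\lambda_i$. Lemmas \ref{lines}(c) and
\ref{reflect} give $\E[\rho(1)-1]\le4.4\,J_0(2\delta)$. The series thus converges
uniformly almost surely, and $\rho$ is continuous, strictly increasing and adapted.
The values $\tau_t\le t$ of its inverse are stopping times. So $M_t=W_{\tau_t}$ is
a continuous martingale with $\langle M\rangle_t=\tau_t$. The delay
$t-\tau_t=\rho(\tau_t)-\tau_t$ is non-decreasing and at most $\rho(1)-1$. For $s<t$,
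$I=(\tau_s,\tau_t]$ and every $i$,
\[
\sigma(M_t-M_s)\le a_i+\frac{\lambda_i}2\Big(|I|+\frac2{\lambda_i}T_i^\sigma(I)\Big)
\le\ell_i(t-s).
\]
By Lemma \ref{lines}(a), $M\in G_\delta$.
\end{proof}

\begin{remark}
The theorem applies to $g(h)^2=h\,(2\ln\ln\frac1h+4\ln\ln\ln\frac1h)$. Each
$T_i^\sigma$ is singular, so $\rho'=1$ almost everywhere. Also $W$ obeys the law of
the iterated logarithm at almost every time. The resulting martingale therefore
satisfies
\[
\limsup_{h\to0}\frac{\omega_M(h)}{\sqrt{2h\ln\ln(1/h)}}=1\quad\text{a.s.}
\]
\end{remark}

\end{document}
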